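\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\NN}{\mathcal{NN}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aco}{aco}
\DeclareMathOperator{\dist}{dist}

\title{Width Cannot Be Traded for Depth under a Norm Constraint: Analyzing the Approximation Error of Narrow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
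In this paper, we ask whether depth can replace width when the size of a ReLU network is measured by the product of its layer norms. For one hidden layer it can: Sun, Shen and Feng fold a network of any width into width $d+2$ without increasing its norm. We show that for deep networks no finite width suffices. For every input dimension $d\ge4$ and every $W$, networks of width $W$ and arbitrary depth need a norm polynomially large in $1/\eps$ to approximate all unit-norm networks of width $W+5$ within $\eps$. If every layer may read the input, one extra channel already gives this separation. The analysis splits into two covering number estimates. The entropy exponent of wide networks tends to $2$ with the depth, whereas that of narrow networks stays below $2-(W+2)^{-W-1}$ however deep they are. We then combine the two estimates by repeated folding.
\end{abstract}

\section{Introduction}
Much of the theory of deep learning concerns the roles of \textbf{depth} and \textbf{width}. The benefit of depth is well established: some small deep networks can be approximated by shallower ones only with exponentially many neurons \cite{ES,Tel,Saf}. The benefit of width is less clear. On a $d$-dimensional cube, ReLU networks of width $d+1$ are already universal \cite{HS}, so any advantage of a larger width must be quantitative. Lu et al.\ \cite{Lu} raised the problem of \emph{width efficiency}: are there wide networks that narrow networks cannot imitate without becoming much larger? The answer depends on how size is measured. For over-parameterized models, generalization bounds are governed by the norm of the weights rather than by their number \cite{Bar,GRS}, which makes the norm a natural measure.

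We use the norm of Jiao, Wang and Yang \cite{JWY}, the product of the $\ell_\infty$ operator norms of the layers. Let $\CN_W$ be the class of networks of norm at most one, width $W$ and arbitrary depth. Let $\CB_L$ be the class of networks of norm at most one, depth $L$ and arbitrary width. The error of replacing wide networks by narrow networks of norm $B$ is
\begin{equation}\label{eq:error}
\CE(\CB_L,B\CN_W),\qquad\text{where}\quad \CE(\CF,\mathcal G):=\sup_{f\in\CF}\inf_{g\in\mathcal G}\|f-g\|_\infty .
\end{equation}
The problem is whether there is a width $W=W(d)$ such that, for every $L$, a finite $B$ makes this error vanish. To our knowledge, it has remained open.

The existing results point towards a positive answer. Vardi, Yehudai and Shamir \cite{VYS} resolve the question of Lu et al.\ for the number of parameters. They approximate any network by one of width $O(d)$ with polynomial overhead, even with bounded individual weights, but they do not bound the product of the layer norms by a constant. In their analysis of CycleGAN, Sun, Shen and Feng \cite{SSF} show that $\CB_1\subset\CN_{d+2}$. Their idea is to store a running \emph{weighted average} of the neurons in one channel, so that no layer increases the norm. Stier \cite{Sti} studies related serializations of shallow networks. Separations in norm have so far concerned depth \cite{Par,DS}. Nakhleh and Nowak \cite{NNo} show that depth saturates for univariate ReLU networks, and leave open how their deep norm balls grow in higher dimensions. The standard complexity bounds do not decide the problem. Parameter counting \cite{SSF} and the Rademacher bound $B\sqrt{(L+\log d)/n}$ of Golowich et al.\ \cite{GRS} both deteriorate with the depth, and the latter does not see the width.

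Our study starts from the folding idea of \cite{SSF}, which we read as the statement that \emph{one extra channel buys one convex hull}. This folds depth $L$ into width $d+L+1$. Our main technical step is a converse at the level of covering numbers: an arbitrary network of width $W$ is controlled by $W$ nested convex hulls, even when its channels are mixed, overwritten and reused over unboundedly many layers. As a result, the answer to the problem is negative in every dimension $d\ge4$.

The paper is organized as follows. Section \ref{sec:pre} defines the network classes. Section \ref{sec:err} reduces the error \eqref{eq:error} to two covering number estimates. In particular:
\begin{itemize}
\item In Section \ref{sec:wide}, we fold wide networks into narrow ones and show that the entropy exponent of $\CB_L$ approaches $2$.
\item In Section \ref{sec:narrow}, we bound the entropy exponent of $\CN_W$ by $2-(W+2)^{-W-1}$.
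\item In Section \ref{sec:main}, we combine the two bounds and separate width $W+5$ from width $W$ for every $W$.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
\paragraph{ReLU Neural Networks}
Functions are defined on $X=[0,1]^d$. We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|_\infty$ for the uniform norm of a function or the largest absolute row sum of a matrix. Let $\sigma(z)=\max\{z,0\}$. Following \cite{JWY,SSF}, the class $\NN(W,L,B)$ consists of the scalar functions $A_{L+1}h_L+b_{L+1}$, where
\[
h_0=x,\qquad h_t=\sigma_t(A_th_{t-1}+b_t)\in\BR^W\quad(1\le t\le L),
\]
\[
\|(A_{L+1},b_{L+1})\|_\infty\prod_{t=1}^L\max\{\|(A_t,b_t)\|_\infty,1\}\le B .
\]
As in \cite{SSF}, each coordinate of $\sigma_t$ is either $\sigma$ or the identity. We call the $W$ coordinates \emph{channels}. By positive homogeneity, $\NN(W,L,B)=B\,\NN(W,L,1)$, and each member of $\NN(W,L,1)$ has a representation whose layers are all \emph{normalized}, meaning $\|(A_t,b_t)\|_\infty\le1$; see \cite{JWY}. We set
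\[
\CN_W:=\bigcup_L\NN(W,L,1),\qquad \CB_L:=\bigcup_W\NN(W,L,1).
\]
The class $\CB_0$ consists of the normalized affine functions, and $\CB_{L+1}=\aco(\CB_L\cup\sigma\CB_L)$, where $\aco$ denotes the absolutely convex hull.

\paragraph{Networks with source channels}
Let $\CS_W$ be defined like $\CN_W$, except that every layer, including the output layer, is a normalized function of the pair $(x,h_{t-1})$. Carrying $x$ in $d$ \emph{source channels} \cite{DDFHP} gives
\[
\CN_W\subset\CS_W\subset\CN_{d+W}.
\]

\paragraph{Covering numbers}
The entropy $H(\CF,\eps)$ is the base-two logarithm of the least number of uniform balls of radius $\eps$, with arbitrary centers, that cover $\CF$. We use the exponents
\[
\delta_W:=(W+2)^{-W-1},\qquad \eta_1:=2,\qquad \eta_{L+1}:=\frac{4\eta_L}{d+2\eta_L}.
\]
For $d\ge4$ we have $\eta_{L+1}\le4\eta_L/d$ and $1/\eta_{L+1}\ge1/\eta_L+1/2$. Hence
\begin{equation}\label{eq:eta}
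0<\eta_L\le\min\{2/L,\;2(4/d)^{L-1}\}.
\end{equation}

\section{Error Analysis}\label{sec:err}
If $\CE(\CF,B\CN_W)<\eps$, then a cover of $B\CN_W$ yields a cover of $\CF$:
\begin{equation}\label{eq:compare}
\underbrace{H(\CF,2\eps)}_{\textit{(1) target class}}\;\le\;\underbrace{H(\CN_W,\eps/B)}_{\textit{(2) narrow networks}} .
\end{equation}
We bound the first term from below for wide networks, and the second term from above.

\subsection{Wide Networks}\label{sec:wide}
We first state the folding construction of \cite{SSF} in a form that can be iterated.

\begin{lemma}[Folding]\label{lem:fold}
For $W\ge1$, we have $\aco(\CS_W\cup\sigma\CS_W)\subset\CS_{W+1}$. Consequently, $\CB_L\subset\CS_{L+1}\subset\CN_{d+L+1}$.
\end{lemma}

Each convex hull also creates entropy. A network that realizes all sign patterns on a coarse grid can use one more layer to modulate a fast oscillation by these signs. Convex combinations of the results realize all patterns on a finer grid. This gives the following bound, which we use only as a tool and do not claim to be optimal. Both proofs are in Appendix \ref{app:wide}.

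\begin{theorem}\label{thm:wide}
Let $d\ge4$ and $L\ge1$. There is $c=c(d,L)>0$ such that $H(\CB_L,\eps)\ge c\,\eps^{-2+\eta_L}$ for $0<\eps\le1/2$.
\end{theorem}

\subsection{Narrow Networks}\label{sec:narrow}
A general narrow network has no designated source or averaging channels. We therefore count the directions that a stretch of layers preserves. A \emph{segment} $\Phi$ is a finite sequence of normalized layers $\BR^W\to\BR^W$. It defines a $1$-Lipschitz self-map of $Q=[-1,1]^W$. Let $\Pi$ be the product of its weight matrices, and put
\[
v_r(\Phi)=v_r(\Pi):=\max_{\#I=r}\sum_{\#J=r}|\det\Pi_{I,J}|\quad(1\le r\le W),\qquad v_{W+1}:=0 .
\]
We have $v_r\le1$, and $v_r$ is submultiplicative by the Cauchy--Binet formula. In particular, passing to a subsegment cannot decrease $v_r$. Let $\CM_r$ be the class of segments with $v_r\ge1/2$, regarded as maps on $Q$.

\begin{prop}\label{prop:step}
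Let $1\le r\le W$ and $1\le p<2$. If $H(\CM_{r+1},\eps)=O(\eps^{-p})$, then
\[
H(\CM_r,\eps)=O\bigl(\eps^{-2+\frac{2-p}{W+2}}\bigr).
\]
\end{prop}

To prove this, we cut a segment of $\CM_r$ into unboundedly many blocks, each made of a bounded number of members of $\CM_{r+1}$ and single layers. The channels with little influence on the output forget their past within a few blocks. The influential channels behave like the averaging channel of Lemma \ref{lem:fold}: they accumulate the nonlinear parts of the blocks, whose total size is bounded. We encode these contributions by unbiased sampling. The resulting errors feed back into later blocks, but only as small shifts of the ReLU thresholds, and such shifts do not accumulate with the depth.

Starting from the empty class $\CM_{W+1}$, we obtain the following bound. The proofs are in Appendix \ref{app:narrow}.

\begin{theorem}\label{thm:narrow}
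For all $d,W\ge1$ there is $C=C(d,W)$ such that $H(\CN_W,\eps)\le C\eps^{-2+\delta_W}$ for $0<\eps\le1$.
\end{theorem}

\subsection{Lower Bound of the Norm}\label{sec:main}
We now insert Theorems \ref{thm:wide} and \ref{thm:narrow} into Eq.\eqref{eq:compare}.

\begin{theorem}\label{thm:main}
Let $d\ge4$, $W\ge1$, $B\ge1$ and $\eps>0$. Below, the constants $a,c>0$ do not depend on $B$ or $\eps$.
\begin{enumerate}
\item[(a)] If $\eta_L<\delta_W$ and $\CE(\CB_L,B\CN_W)<\eps$, then $B\ge c\,\eps^{-(\delta_W-\eta_L)/2}$.
\item[(b)] If $\CE(\CS_{W+1},B\CS_W)<\eps$, then $B\ge c\,\eps^{-a}$.
\item[(c)] If $\CE(\CN_{W+5},B\CN_W)<\eps$, then $B\ge c\,\eps^{-a}$.
\item[(d)] There is a single uniform limit $f$ of unit-norm networks such that, for every $W$,
\[
\limsup_{B\to\infty}B^{5/\delta_W}\dist(f,B\CN_W)=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $B\ge1$, we may assume $\eps\le1/4$. Eq.\eqref{eq:compare} gives
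\[
c\,\eps^{-2+\eta_L}\le C(B/\eps)^{2-\delta_W}\le CB^2\eps^{-2+\delta_W}.
\]

(b) Put $e_j=\CE(\CB_j,B^j\CS_W)$, so that $e_0=0$. A member of $\CB_{j+1}$ is an absolutely convex combination of functions $f_i$ and $\sigma(f_i)$ with $f_i\in\CB_j$. Replacing each $f_i$ by an approximation in $B^j\CS_W$ and applying Lemma \ref{lem:fold} gives $\CE(\CB_{j+1},B^j\CS_{W+1})\le e_j$. The hypothesis then gives $e_{j+1}<e_j+B^j\eps$. Hence $e_L<LB^L\eps$ for all $L\ge1$.

By Eq.\eqref{eq:eta} we can fix $L$ with $\alpha:=(\delta_{d+W}-\eta_L)/2>0$. Since $\CS_W\subset\CN_{d+W}$, part (a) yields $B^L\ge c(LB^L\eps)^{-\alpha}$. This proves (b) with $a=\alpha/(L(1+\alpha))$.

(c) By taking targets that depend on four coordinates and restricting the approximants to the corresponding face of $X$, we may assume $d=4$. Then $\CS_{W+1}\subset\CN_{W+5}$ and $\CN_W\subset\CS_W$, so (b) applies.

(d) The closure $\mathcal U$ of $\bigcup_L\CB_L$ is complete, bounded and convex. For positive integers $W,n$, consider the closed set of those $f\in\mathcal U$ with $\dist(f,B\CN_W)\le nB^{-5/\delta_W}$ for all $B\ge1$. If it had an interior point $f_0$ in $\mathcal U$, it would contain $(1-t)f_0+t\CB_L$ for some $t>0$ and all $L$. Choose $L$ with $\eta_L\le\delta_W/2$. The proof of (a) uses only the entropy of the target class, so it would give $B\ge cB^{5/4}$ for all large $B$, which is false. By Baire's theorem, some $f\in\mathcal U$ lies in none of these sets.
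\end{proof}

A polynomial blow-up is the strongest one possible once $W\ge d+2$. Indeed, unit-norm networks are bounded and $1$-Lipschitz, and such functions lie within $O(B^{-2/(d+1)})$ of $B\CB_1\subset B\CN_{d+2}$ by \cite{YZ}.

\section{Conclusion and Discussion}
We have shown that width cannot be replaced by depth under a norm constraint, in contrast with what happens for the number of parameters \cite{VYS}. Identity units are not essential to this conclusion. Forbidding them only shrinks the narrow class, and removing them from a network of depth $L$ through $z=\sigma(z)-\sigma(-z)$ costs a factor of at most $2^L$ in norm. Thus Theorem \ref{thm:main}(a) also holds for pure ReLU networks.

Our bounds also show that folding is nearly optimal. Let $w(d,L)$ be the least width for which the error \eqref{eq:error} vanishes with some finite $B$. For $d\ge4$, Lemma \ref{lem:fold}, Theorem \ref{thm:main}(a) and Eq.\eqref{eq:eta} give
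\[
\frac{(L-1)\log(d/4)-\log2}{\log(d+L+3)}-1\;\le\;w(d,L)\;\le\;d+L+1 .
\]
For fixed $d\ge5$, this determines $w(d,L)$ up to a factor $O(\log L)$. For $d=\lfloor L/\log L\rfloor$ it gives $w(d,L)=(1+o(1))L$, that is, one channel per layer. The same choice of $d$ shows that the order $W^{-(1+o(1))W}$ of $\delta_W$ cannot be improved uniformly in $d$.

Theorem \ref{thm:narrow} also applies to the H\"older ball $\mathcal H^\alpha$, whose entropy has order $\eps^{-d/\alpha}$ \cite{KT}. For $d>2\alpha$ and $p=2-\delta_W$, Eq.\eqref{eq:compare} gives $\CE(\mathcal H^\alpha,B\CN_W)\ge cB^{-\alpha p/(d-\alpha p)}$. At bounded width, this improves the lower bound $(B\sqrt L)^{-2\alpha/(d-2\alpha)}$ of \cite{JWY} in its exponent and removes its dependence on the depth.

Several questions remain. We do not treat $d=2,3$. Without source channels, we do not know whether the gap of five in Theorem \ref{thm:main}(c) can be reduced to one. Finally, our separation exponents decay very quickly with $W$, and the exact entropy exponent of $\CN_W$ in a fixed dimension is not determined here.

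\begin{appendices}
\section{Proof}

\subsection{Proof for wide networks}\label{app:wide}
\paragraph{Proof of Lemma \ref{lem:fold}}
Turning the output into a hidden ReLU shows that $\sigma\CS_W\subset\CS_W$. Now let $f=\sum_{j=1}^na_jf_j$ with $f_j\in\CS_W$, $a_j\ne0$ and $\sum_j|a_j|\le1$. Put $S_j=\sum_{i\le j}|a_i|$. We compute $f_1,\dots,f_n$ one after another in the same $W$ channels. An additional identity channel starts at $y_0=0$ and is updated after the $j$-th computation by
\[
y_j=\frac{S_{j-1}}{S_j}y_{j-1}+\frac{a_j}{S_j}f_j .
\]
This update is normalized, and $f=S_ny_n$. The second assertion follows by induction from $\CB_0\subset\CS_1$. \qed

\paragraph{Proof of Theorem \ref{thm:wide}}
Constants here depend on $d$ and $L$. Write $q=2-\eta_L$. We prove the following claim by induction on $L$.

\emph{For $0<\eps\le1$ there are $k\asymp\eps^{-q}$ disjoint cubes in $X$, of side at least $c\eps^{q/d}$, such that every vector in $[-\eps,\eps]^k$ is the list of values of some $f\in\CB_L$ that is constant on each cube.}

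The claim gives $2^k$ functions at mutual distance at least $2\eps$, so $H(\CB_L,\eps/2)\ge k$, as required. When $L=1$, or when $\eps$ is bounded below, one cube and constant functions suffice.

Assume the claim for $L$, and apply it with $\eps=m^{-2}$ for a large integer $m$. Since $2q<4\le d$, the cubes have side much larger than $1/m$. In each cube, select the same number $b\asymp m^{d-2q}$ of points $i/m$, $i\in\BZ^d$, at distance at least $1/m$ from its boundary. There are $kb\asymp m^d$ selected points.

For $a=1,\dots,3d$, let $l_a(x)=\sum_{j=1}^da^{j-1}x_j$. Take independent uniform signs $\xi_a(z)$, $z\in\BZ$, and put
\[
\chi(i)=\prod_{a=1}^{3d}\xi_a(l_a(i)).
\]
A nonzero vector is annihilated by at most $d-1$ of the forms $l_a$. Given at most four distinct points, some form therefore separates the first point from all the others. Hence the signs $\chi(i)$ are uniform and four-wise independent. For $Z=\sum_iw_i\chi(i)$, summed over the $b$ points of one cube, this gives $\BE Z^2=\|w\|_2^2$ and $\BE Z^4\le3\|w\|_2^4$. By H\"older's inequality,
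\begin{equation}\label{eq:fourth}
\BE|Z|\ge\|w\|_2/\sqrt3\ge\|w\|_1/\sqrt{3b}.
\end{equation}

Around the selected points, take disjoint small cubes of side $c/m$ on which $|ml_a(x)-l_a(i)|\le1/4$ for all $a$. Let $\phi_a$ equal $\xi_a(z)$ on $[z-1/4,z+1/4]$ for each $z\in\BZ$, and interpolate linearly in between. On $X$, the ridge function $m^{-2}\phi_a(ml_a(x))$ has $O(m)$ breakpoints and slopes of size $O(1/m)$. It therefore lies in $C\CB_1$.

For $s\in\{\pm1\}^k$, the induction hypothesis gives $g_s\in\CB_L$ with value $m^{-2}s_j$ on the $j$-th large cube. Fix a continuous piecewise linear function $\psi$ with finitely many pieces that maps the sum of any $3d+1$ signs to their product. Then
\[
m^{-2}\psi\Bigl(m^2g_s(x)+\sum_a\phi_a(ml_a(x))\Bigr)\in C\CB_{L+1}.
\]
On the small cube around a point $i/m$ of the $j$-th large cube, this function equals $m^{-2}s_j\chi(i)$.

Let $w\in\BR^{kb}$. By Eq.\eqref{eq:fourth}, some choice of $\xi$ and $s$ makes the inner product of $w$ with this list of values at least $m^{-2}\|w\|_1/\sqrt{3b}$. By convex separation, the convex hull of the lists contains the cube of radius $m^{-2}/\sqrt{3b}$. Since $\CB_{L+1}$ is convex, it realizes all of $[-\rho,\rho]^{kb}$ on the small cubes, where
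\[
\rho\asymp m^{-2}b^{-1/2}\asymp m^{-d/2-\eta_L},\qquad kb\asymp m^d\asymp\rho^{-(2-\eta_{L+1})}.
\]
For each small $\eps$ we can choose $m$ with $\eps\le\rho\le C\eps$. This proves the claim for $L+1$. \qed

\subsection{Proof for narrow networks}\label{app:narrow}
The proof uses Maurey's sampling method \cite{Pis}, interval bound propagation \cite{Gow}, and the randomized telescoping sums of Rhee and Glynn \cite{RG}. The induction on $r$ is inspired by factorization forests \cite{Sim} and by the structure theory of nonhomogeneous Markov chains \cite{Son}. Everything we need from these ideas is proved below.

\paragraph{Conventions}
We fix $W$ and $0\le r\le W$, and assume $H(\CM_{r+1},\theta)\le C\theta^{-p}$ for $0<\theta\le1$, where $1\le p<2$. Constants may depend on these data. We put
\[
q=\frac{2W}{W+2-p}<2,\qquad \gamma=\frac{2^{-W-3}}{W}.
\]
The number $\eps$ is a sufficiently small power of two, and $a\lesssim b$ means $a\le C\log^C(1/\eps)\,b$.

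We bound entropies through \emph{descriptions}, which are binary strings decoded by a rule that does not depend on the network. Conversely, once a cover of a class is fixed, each member is described approximately by the index of a ball.

The \emph{linear part} $T$ of a network $\Phi$ is the affine map obtained by replacing all ReLUs by identities. Its matrix is $\Pi$. The \emph{nonlinear part} is $N=\Phi-T$. We use the same terms for a single neuron.

A \emph{step} is either a segment of $\CM_{r+1}$ or a single normalized layer. In a network made of steps, the input $u\in Q$ is the initial state, and a single-layer step may read both the current state and $u$. Steps are $1$-Lipschitz, so covering each of $M$ steps with accuracy $\theta/M$ gives
\begin{equation}\label{eq:steps}
H(\text{networks of at most $M$ steps},\theta)\le CM^3\theta^{-p}.
\end{equation}
A segment with $v_{r+1}\ge\beta>0$ consists of at most $2\log_2(1/\beta)+1$ steps. To see this, repeatedly cut off the shortest nonempty prefix with $v_{r+1}<1/2$. Each such prefix consists of at most two steps, and submultiplicativity bounds the number of prefixes.

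\paragraph{Stability of segments}
A \emph{$c$-run} of a segment is a computation in which each ReLU $\max\{z,0\}$ is replaced by $\max\{z,e\}$, with its own threshold $|e|\le c$.

\begin{lemma}\label{lem:stable}
Let $\Phi$ be a segment and $h,h'\in\BR^W$.
\begin{enumerate}
\item[(a)] We have $|\Phi(h)-\Phi(h')|\le\frac12|h-h'|+\frac12|\Pi(h-h')|$.
\item[(b)] Every $c$-run from $h$ ends within $c$ of $\Phi(h)$.
\item[(c)] The vector $T(h)+N(h')$ is the endpoint of an $|h-h'|$-run from $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each activation multiplies the difference of the two computations by a number in $[0,1]$. Expanding along paths $\omega$, the $i$-th coordinate of $\Phi(h)-\Phi(h')$ is $\sum_\omega g_\omega t_\omega$, where $g_\omega\in[0,1]$, $\sum_\omega|t_\omega|\le|h-h'|$ and $\sum_\omega t_\omega=(\Pi(h-h'))_i$. Now write $g_\omega=\frac12+(g_\omega-\frac12)$.

(b) Apply $|\max\{z,e\}-\max\{z',0\}|\le\max\{|z-z'|,|e|\}$ layer by layer.

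(c) Add to each state of the true computation from $h'$ the image of $h-h'$ under the weight matrices applied so far. Suppose a ReLU has true pre-activation $z$, and the added number is $e$. Then $|e|\le|h-h'|$, the new pre-activation is $z+e$, and the new value is $\sigma(z)+e=\max\{z+e,e\}$. The endpoint is $\Phi(h')+\Pi(h-h')=T(h)+N(h')$.
\end{proof}

\begin{lemma}\label{lem:light}
Let $r\ge1$, and let $\Pi,\Pi'$ be $W\times W$ matrices of norm at most one with $v_r(\Pi'\Pi)\ge1/2$ and $v_{r+1}(\Pi)<\gamma$. Suppose $e$ is supported on indices $j$ for which the $j$-th column of $\Pi'\Pi$ has absolute sum less than $\gamma$. Then $|\Pi e|\le|e|/2$.
\end{lemma}
\begin{proof}
There are $r$ rows of $\Pi'\Pi$, forming a matrix $Y$, and a set $J$ of $r$ columns with $|\det Y_J|\ge2^{-W-1}$. Every minor of a matrix of norm at most one has absolute value at most one. Expanding $\det Y_J$ along a column therefore shows that $J$ is disjoint from the support of $e$. If $r=W$, we are done.

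Otherwise, let $w$ be a row of $\Pi$ and let $j$ be in the support of $e$. Appending $w$ to $Y$ gives a matrix $Z\Pi$ with $\|Z\|_\infty\le1$. By Cauchy--Binet, its minor on the columns $J\cup\{j\}$ is at most $\gamma$ in absolute value. Expanding this minor along column $j$ gives $|w_j|\,|\det Y_J|\le2\gamma$. Hence $|w_j|\le1/(2W)$.
\end{proof}

\paragraph{Covering numbers of convex hulls}
The next lemma is an elementary estimate in the spirit of \cite{CKP}.

\begin{lemma}\label{lem:hull}
Let $\CD$ be a symmetric class of $1$-Lipschitz functions $Q\to[-1,1]$ with $H(\CD,\theta)\le A\theta^{-p}$ for $0<\theta\le1$, where $A\ge1$. Then
\[
H(\aco\CD,\theta)\le CA\,\theta^{-q}\log^4(2/\theta)\qquad(0<\theta\le1).
\]
\end{lemma}
\begin{proof}
Write $f\in\aco\CD$ as $\BE g$ for a random $g\in\CD$. Put $t=\theta^{2/(W+2-p)}$, and let $[u]$ be a nearest point to $u$ in a $t$-net of $Q$ of size $O(t^{-W})$. The values $f([u])$ can be described within $\theta$ using $O(t^{-W}\log(2/\theta))$ bits.

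The functions $g(u)-g([u])$ are bounded by $t$ and have $2^{-j}t$-covers of logarithmic size at most $4A(2^{-j}t)^{-p}$. Let $g_j$ be the corresponding centers, with $g_0=0$, and let $J\ge0$ be least with $2^{-J}t\le\theta$. For $1\le j\le J$ we have $\|g_j-g_{j-1}\|_\infty\le3\cdot2^{-j}t$. By Hoeffding's inequality and a union bound, some average of
\[
O\bigl((2^{-j}t/\theta)^2J^2\log(2/\theta)\bigr)
\]
such differences is within $\theta/J$ of $\BE(g_j-g_{j-1})$ on a $\theta$-net of $Q$ of size $O(\theta^{-W})$. These averages take $O(A\theta^{-2}t^{2-p}\log^4(2/\theta))$ bits in total. Since $f$ is $1$-Lipschitz, the data determine it within $O(\theta)$ on $Q$. Finally, $t^{-W}=\theta^{-2}t^{2-p}=\theta^{-q}$.
\end{proof}

\paragraph{Interval bounds}
Consider a normalized network whose inputs range over a box $I=\prod_i[-D_i,U_i]\subset Q$ containing $0$. A neuron $\nu$ has pre-activation $z_\nu=\sum_\mu A_{\nu\mu}h_\mu+b_\nu$ and value $h_\nu$. With superscripts $\pm$ denoting positive and negative parts, define
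\[
U_\nu=\sum_\mu(A^+_{\nu\mu}U_\mu+A^-_{\nu\mu}D_\mu)+b_\nu^+,\qquad
D'_\nu=\sum_\mu(A^+_{\nu\mu}D_\mu+A^-_{\nu\mu}U_\mu)+b_\nu^- .
\]
Put $(D_\nu,\ell_\nu)=(0,D'_\nu)$ at a ReLU and $(D_\nu,\ell_\nu)=(D'_\nu,0)$ at an identity. Inputs have $\ell=0$. On $I$ we have
\[
-D'_\nu\le z_\nu\le U_\nu,\qquad -D_\nu\le h_\nu\le U_\nu,\qquad 0\le h_\nu-z_\nu\le\ell_\nu .
\]
Moreover,
\begin{equation}\label{eq:balance}
U_\nu+D_\nu+\ell_\nu=\sum_\mu|A_{\nu\mu}|(U_\mu+D_\mu)+|b_\nu| .
\end{equation}
Let $P_{\nu\mu}$ be the sum, over all paths from $\mu$ to $\nu$, of the product of the absolute weights, with $P_{\nu\nu}=1$. Induction using Eq.\eqref{eq:balance} gives
\begin{equation}\label{eq:total}
U_\nu+D_\nu+\sum_\mu P_{\nu\mu}\ell_\mu\le2 .
\end{equation}
The next lemma shows that a nonlinear part is correspondingly cheap to describe when these bounds make it small.

\begin{lemma}\label{lem:small}
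Fix $M\lesssim1$. There is an absolutely convex class $\CK$ of functions $Q\to[-10,10]$, with $H(\CK,\theta)\lesssim1+\theta^{-q}$ for $\theta\ge\eps^4$, that has the following property. For every network of at most $M$ steps and every box $I$ as above, the nonlinear part of each neuron $\nu$ agrees on $I$ with a member of $\Gamma_\nu\CK$, where
\[
\Gamma_\nu=\sum_{\mu\ \mathrm{ReLU}}P_{\nu\mu}\max\{\ell_\mu,\eps\}.
\]
\end{lemma}
\begin{proof}
Partition $[-1,1]$ into $[-\eps,\eps]$ and the intervals $\pm(2^{-j-1},2^{-j}]$ with $2^{-j-1}\ge\eps$. Their products partition $Q$ into $O(\log^W(1/\eps))$ cells. Fix a cell. For the inputs, let $\rho_i$ be the supremum of $|u_i|$ on the cell, and for the other neurons put
\[
\rho_\nu=\max\Bigl\{\eps,\ \sum_\mu|A_{\nu\mu}|\rho_\mu+|b_\nu|\Bigr\}\in[\eps,1].
\]
The values $h_\nu/\rho_\nu$ are computed from $(u_i/\rho_i)_i\in Q$ by a normalized network. A step in $\CM_{r+1}$ becomes a segment with $v_{r+1}\ge\eps^W/2$, which consists of $O(\log(1/\eps))$ steps. Hence $h_\nu/\rho_\nu$ and its linear part belong to the class $\CD$ of output coordinates of networks of $O(M\log(1/\eps))$ steps.

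Let $\CK$ consist of the functions that agree on every cell, in the rescaled variables, with a member of $10\aco\CD$. Its entropy bound follows from Eq.\eqref{eq:steps} and Lemma \ref{lem:hull}.

Let $u\in I$ lie in the fixed cell. Put $R_i=|u_i|$ and $R_\nu=\sum_\mu|A_{\nu\mu}|R_\mu+|b_\nu|$. By induction, $\rho_\nu\le2R_\nu+\eps$. We also claim
\[
R_\nu-h_\nu\le2D_\nu+2\Gamma_\nu,\qquad R_\nu+h_\nu\le2U_\nu+2\Gamma_\nu .
\]
Both inequalities hold at the inputs. If they hold for the predecessors of $\nu$, then
\[
R_\nu-z_\nu\le2D'_\nu+2\sum_\mu|A_{\nu\mu}|\Gamma_\mu,\qquad
R_\nu+z_\nu\le2U_\nu+2\sum_\mu|A_{\nu\mu}|\Gamma_\mu,
\]
and the claim follows from $z_\nu\le h_\nu\le z_\nu+\ell_\nu$. At a ReLU, the first of these bounds also gives $R_\nu-z_\nu\le2\Gamma_\nu$.

We now show by induction that, on the part of the cell inside $I$, the nonlinear part of $\nu$ lies in $10\Gamma_\nu\aco\CD$. Suppose first that $\nu$ is a ReLU with $z_\nu<0$ at some point of this set. At that point $R_\nu\le2\Gamma_\nu$, so $\rho_\nu\le4\Gamma_\nu+\eps\le5\Gamma_\nu$. Since the nonlinear part lies in $\rho_\nu(\CD-\CD)$, the assertion follows. In every other case, $\nu$ acts as the identity on this set. Its nonlinear part is then the combination of those of its predecessors with coefficients $A_{\nu\mu}$, and $\sum_\mu|A_{\nu\mu}|\Gamma_\mu\le\Gamma_\nu$.
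\end{proof}

\paragraph{Proof of Proposition \ref{prop:step}}
Let $r\ge1$, and let $\Phi\in\CM_r$ be nonempty.

\medskip\noindent\emph{1. Pruning.}
Compute the interval bounds from $Q$, layer by layer. Whenever a ReLU has $D'_\nu\le\eps$, turn it into an identity before continuing. At such a neuron $z_\nu=\max\{z_\nu,-\eps\}$, so by Lemma \ref{lem:stable}(b) the map changes by at most $\eps$ in total. The weights are unchanged. We may thus assume that
\begin{equation}\label{eq:pruned}
\ell_\nu>\eps\quad\text{at every ReLU}.
\end{equation}

\medskip\noindent\emph{2. Blocks and groups.}
Cut $\Phi$ into blocks $\Phi_0,\dots,\Phi_{n-1}$ by repeatedly removing the shortest nonempty prefix with $v_{r+1}<\gamma$. The last block may fail to reach this threshold. Each block consists of $O(1)$ steps. We call the input of $\Phi_k$ \emph{time} $k$ and the final output time $n$. Write $\Phi_k=T_k+N_k$, and let $\Pi_k$ be the matrix of $T_k$. Let $T_{s,k}$ and $\Pi_{s,k}$ denote the linear part and the matrix of $\Phi_{k-1}\circ\dots\circ\Phi_s$.

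For each neuron $\mu$, let $\pi_\mu$ be the sum of $P_{\nu\mu}$ over the $W$ outputs $\nu$. Write $\pi_k(i)$, $U_k(i)$ and $D_k(i)$ for the quantities attached to channel $i$ at time $k$, and define
\[
\|h\|_k=\sum_i\pi_k(i)|h_i|,\qquad \lambda_k=\sum_{\mu\text{ in }\Phi_k}\pi_\mu\ell_\mu .
\]
We have $\sum_i\pi_k(i)\le W$, and $\sum_k\lambda_k\le2W$ by Eq.\eqref{eq:total}. Both $\Phi_k$ and $T_k$ are nonexpansive from $\|\cdot\|_k$ to $\|\cdot\|_{k+1}$.

Call channel $i$ \emph{heavy} at time $k$ if $\pi_k(i)\ge\gamma$ or $k=0$, and \emph{light} otherwise. The absolute column sums of $\Pi_{k,n}$ are at most $\pi_k(i)$, and $v_r(\Pi_{k,n})\ge1/2$. Thus, for $k\le n-2$ and $e$ supported on the light channels, Lemmas \ref{lem:light} and \ref{lem:stable}(a) give
\begin{equation}\label{eq:forget}
|\Pi_ke|\le\tfrac12|e|,\qquad|\Phi_k(h+e)-\Phi_k(h)|\le\tfrac34|e| .
\end{equation}

Put $\tau=\gamma\eps/9$. Partition $\{0,\dots,n-1\}$ greedily into maximal \emph{groups} $[s,s')$ such that $\lambda_s+\dots+\lambda_{k-1}\le\tau$ for all $k\in[s,s')$. Each group except the last has $\sum_{s\le k<s'}\lambda_k>\tau$. So there are $O(1/\eps)$ groups, however large $n$ is.

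Finally, let
\[
Q_k(c)=Q\cap\prod_i[-D_k(i)-c\eps,\ U_k(i)+c\eps].
\]
For $c\le9$, a $c\eps$-run of $\Phi_k$ maps $Q_k(c)$ into $Q_{k+1}(c)$. In a true computation from $Q_k(c)$, each ReLU raises its argument by at most $\ell_\nu+c\eps$. Hence Eq.\eqref{eq:pruned} gives
\begin{equation}\label{eq:size}
\|N_k(h)\|_{k+1}\le(c+1)\lambda_k\qquad(h\in Q_k(c)).
\end{equation}

\medskip\noindent\emph{3. Reference states.}
For each group start $s$, round $Q_s(6)$ outwards to a box $I_s\subset Q_s(7)$ with vertices in $\eps\BZ^W$. Suppose that arbitrary vectors $u_s\in I_s$ are given. For $k\in[s,s')$ put $a_k=T_{s,k}(u_s)$.

Fix $m=O(\log(1/\eps))$ with $(3/4)^m\le\eps$. For each $k<n$, we define a reference state $\tilde h_k$ by a recursion that looks back $m$ blocks. At time $j=\max\{k-m,0\}$, let $g_j$ equal $a_j$ on the heavy channels and $0$ on the light channels. Then set
\begin{equation}\label{eq:ref}
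g_{j+1}=\begin{cases}a_{j+1}&\text{on channels heavy at time }j+1,\\ \Phi_j(g_j)&\text{on channels light at time }j+1,\end{cases}\qquad\tilde h_k:=g_k .
\end{equation}
The recursions for $k$ and $k-1$ differ only in their initial values on light channels. By Eq.\eqref{eq:forget}, for $1\le k<n$,
\begin{equation}\label{eq:consistent}
|\tilde h_k(i)-\Phi_{k-1}(\tilde h_{k-1})(i)|\le\eps\quad\text{if $i$ is light at time }k .
\end{equation}

We next control the range of these states. For $k\in[s,s')$, propagate the bounds $(U_s,D_s)$ to time $k$ with all ReLUs replaced by identities. The results dominate $(U_k,D_k)$. By Eq.\eqref{eq:balance}, the sum of the two excesses has $\|\cdot\|_k$-seminorm $\lambda_s+\dots+\lambda_{k-1}\le\tau$, so it is at most $\eps$ on heavy channels. Starting from $I_s$ adds at most $7\eps$ to each bound. Merging the layers into the single normalized layer $T_{s,k}$ can only decrease the bounds.

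Thus, on heavy channels, the interval bounds of $T_{s,k}$ over $I_s$ exceed $(U_k,D_k)$ by at most $8\eps$. Every layer preserves such an excess bound. In particular, all the states in Eq.\eqref{eq:ref} satisfy $g_j\in Q_j(8)$.

\medskip\noindent\emph{4. Describing one group.}
For a group $[s,s')$ define
\[
G_s=\sum_{k=s}^{s'-1}\Pi_{k+1,s'}N_k(\tilde h_k),\qquad
\Lambda_s=\eps+\sum_{k=\max\{s-m,0\}}^{s'-1}\lambda_k .
\]
The function $G_s$ depends on $u_s$ and on at most $m$ earlier vectors $u$. Each block contributes to at most $m+1$ of the $\Lambda_s$, so $\sum_s\Lambda_s=O(\log(1/\eps))$.

We claim that, for $\zeta\ge\eps^3$, the function $G_s$ can be approximated uniformly within $\zeta$ in $\|\cdot\|_{s'}$ by a function with values $\lesssim1$ and description length
\begin{equation}\label{eq:length}
\lesssim1+(\Lambda_s/\zeta)^q .
\end{equation}

First consider the terms with $k\ge s+m$. For each of them, the recursion \eqref{eq:ref} followed by $\Phi_k$ is a network of $O(m)$ steps with the single input $u_s\in I_s$. Its interval bounds exceed those of $\Phi$ by at most $8\eps$, and overwriting heavy channels only removes paths between neurons. By Eq.\eqref{eq:pruned}, its numbers $\Gamma_\nu$ in Lemma \ref{lem:small} are at most $9\sum_\mu P_{\nu\mu}\ell_\mu$. Here $P$ and $\ell$ refer to $\Phi$, and $\mu$ ranges over the blocks $k-m,\dots,k$.

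The term $N_k(\tilde h_k)$ is the nonlinear part of this network's output, minus $\Pi_k$ times the nonlinear part of $\tilde h_k$. Since $\CK$ is absolutely convex, the sum of all terms with $k\ge s+m$ has its $i$-th coordinate in $c_i\CK$, where
\[
c_i=18(m+1)\sum_{\mu\text{ in the group}}P_{i\mu}\ell_\mu
\]
and $i$ is a channel at time $s'$. We have $c_i\lesssim1$ by Eq.\eqref{eq:total}, and $\|(c_i)_i\|_{s'}\le18(m+1)\Lambda_s$. Round each $c_i$ within $\eps^4$, and use a cover of $\CK$ whose radius is a power of two of order $\zeta/(m\Lambda_s)$. This describes the whole sum within $\zeta/2$ at the cost \eqref{eq:length}.

There are at most $m$ remaining terms, and they involve at most $2m$ blocks. For each such block $j$, round $Q_j(8)$ outwards to a grid box inside $Q_j(9)$. Apply Lemma \ref{lem:small} to $\Phi_j$ on this box. As above, it describes $N_j$ within $\zeta'=\zeta/(Cm^2)$ in $\|\cdot\|_{j+1}$, at cost $\lesssim1+(\Lambda_s/\zeta)^q$. The relevant boxes, group boundaries, sets of heavy channels and rounded affine maps take $\lesssim1$ further bits.

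Run Eq.\eqref{eq:ref} with these approximations, projecting each state coordinatewise onto its box. The true blocks, the overwriting and the projections are nonexpansive in the seminorms $\|\cdot\|_j$, and $N_k$ is $2$-Lipschitz in them. Each remaining term therefore has error $O(m\zeta')$. For a large enough constant $C$, their total error is at most $\zeta/2$. This proves the claim.

\medskip\noindent\emph{5. A random description of the segment.}
Put $\zeta_s=\eps\sqrt{\Lambda_s}/\log^3(1/\eps)$. Let $J$ be the largest integer with $2^{-J}\zeta_s\ge\eps^3$, and for $0\le j\le J$ let $G_{s,j}$ be the approximation of accuracy $2^{-j}\zeta_s$ just constructed. With independent Bernoulli variables $\chi_{s,j}$ of mean $4^{-j}$, set
\[
\widehat G_s=G_{s,0}+\sum_{j=1}^J4^j\chi_{s,j}(G_{s,j}-G_{s,j-1}).
\]
Its mean is $G_{s,J}$. At every argument, each term of the sum has root mean square at most $3\zeta_s$ in $\|\cdot\|_{s'}$. Only the terms with $\chi_{s,j}=1$ need to be described. Since $q<2$, the expected description length of $\widehat G_s$ is $\lesssim1+(\Lambda_s/\zeta_s)^q$.

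For every group, we record $I_s$, $\widehat G_s$ and a version $\bar T_s$ of $T_{s,s'}$ with entries rounded towards zero. On input $x\in Q$, the decoder sets $\bar h_0=x$ and computes
\[
u_s=\text{coordinatewise projection of }\bar h_s\text{ onto }I_s,\qquad \bar h_{s'}=\bar T_s(\bar h_s)+\widehat G_s .
\]
It outputs $\bar h_n$. All these vectors have size at most $\eps^{-O(1)}$. Hence $O(\log(1/\eps))$ bits per entry of $\bar T_s$ keep the rounding error of each update below $\eps^3$ in $\|\cdot\|_{s'}$. By H\"older's inequality over the $O(1/\eps)$ groups, the expected total length is
\begin{equation}\label{eq:bits}
\lesssim\eps^{-1}+\eps^{-q}\sum_s\Lambda_s^{q/2}\lesssim\eps^{-1-q/2}.
\end{equation}

\medskip\noindent\emph{6. Accuracy at a fixed input.}
Fix $x$. The decoder's vectors $u_s$ determine the reference states $\tilde h_k$. For the analysis only, define
\[
\hat h_0=x,\qquad \hat h_{k+1}=T_k(\hat h_k)+N_k(\tilde h_k).
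\]
Then $\hat h_{s'}=T_{s,s'}(\hat h_s)+G_s$, and so
\[
\bar h_{s'}-\hat h_{s'}=\Pi_{s,s'}(\bar h_s-\hat h_s)+\beta_s+\xi_s .
\]
Here the bias satisfies $\|\beta_s\|_{s'}\le3\eps^3$, and $\xi_s=\widehat G_s-G_{s,J}$. The arguments of $\widehat G_s$ depend only on the randomness of earlier groups. Thus the $\xi_s$ are martingale differences, with $\BE\|\xi_s\|_{s'}^2\le C\zeta_s^2\log^2(1/\eps)$. The biases contribute $O(\eps^2)$ in total.

We control the noise by the dyadic argument of Rademacher and Menshov. Number the groups consecutively. For a dyadic interval $V$ of groups ending at time $t$, put $Z_V=\sum_{s\in V}\Pi_{s',t}\xi_s$. Orthogonality in each coordinate and nonexpansiveness give
\[
\BE\|Z_V\|_t^2\le W\sum_{s\in V}\BE\|\xi_s\|_{s'}^2 .
\]
The noise accumulated up to any group boundary is a sum of nonexpansive images of $O(\log(1/\eps))$ of the $Z_V$. Each group lies in $O(\log(1/\eps))$ dyadic intervals. By Cauchy--Schwarz, the largest accumulated noise therefore has mean square at most
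\[
C\log^4(1/\eps)\sum_s\zeta_s^2\le\frac{C\eps^2}{\log(1/\eps)} .
\]
For small $\eps$, with probability at least $7/8$,
\begin{equation}\label{eq:good}
\|\bar h_s-\hat h_s\|_s\le\gamma\eps\quad\text{for all group starts $s$ and for }s=n .
\end{equation}

Assume Eq.\eqref{eq:good}, and put $e_k=\hat h_k-\tilde h_k$. We show by induction on $k<n$ that $|e_k|\le6\eps$ and that the heavy entries of $e_k$ are at most $2\eps$ in absolute value. We have $e_0=0$, because $I_0=Q$.

Suppose the assertion holds before time $k$. By Lemma \ref{lem:stable}(c), the states $\hat h_0,\dots,\hat h_k$ belong to a $6\eps$-run from $x$. Let $s$ be the start of the group containing $k$. Then $\hat h_s\in Q_s(6)\subset I_s$, so Eq.\eqref{eq:good} gives $\|u_s-\hat h_s\|_s\le\gamma\eps$. By Eq.\eqref{eq:size},
\[
\|\hat h_k-a_k\|_k\le\gamma\eps+\sum_{j=s}^{k-1}\|N_j(\tilde h_j)\|_{j+1}\le\gamma\eps+9\tau=2\gamma\eps .
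\]
Since $\tilde h_k=a_k$ on heavy channels, the heavy entries of $e_k$ are at most $2\eps$.

For the light entries, use $\hat h_k=\Phi_{k-1}(\tilde h_{k-1})+\Pi_{k-1}e_{k-1}$ and split $e_{k-1}$ into its heavy and light parts. By Eqs.\eqref{eq:consistent} and \eqref{eq:forget}, these entries are at most
\[
\eps+2\eps+\tfrac12\cdot6\eps=6\eps .
\]
This completes the induction.

It follows that $\hat h_n$ is the endpoint of a $6\eps$-run from $x$. By Lemma \ref{lem:stable}(b), $|\hat h_n-\Phi(x)|\le6\eps$. Since $\pi_n(i)=1$ for all $i$, Eq.\eqref{eq:good} gives $|\bar h_n-\Phi(x)|\le7\eps$.

\medskip\noindent\emph{7. Uniform accuracy.}
Take $C\log(1/\eps)$ independent descriptions and output the coordinatewise median of their results. By Hoeffding's inequality and a union bound, with probability at least $3/4$ the error is at most $7\eps$ on a fixed $\eps$-net of $Q$ of size $O(\eps^{-W})$. By Markov's inequality, with probability at least $1/2$ the total length is at most twice its mean. Fix an outcome with both properties, and extend the decoded function to $Q$ by taking nearest net points.

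Including the pruning error, we have described the original segment within $9\eps$. By Eq.\eqref{eq:bits},
\[
H(\CM_r,9\eps)\lesssim\eps^{-1-q/2},\qquad 1+\frac q2=2-\frac{2-p}{W+2-p}<2-\frac{2-p}{W+2}.
\]
The strict inequality absorbs the logarithmic factors. \qed

\paragraph{Proof of Theorem \ref{thm:narrow}}
The class $\CM_{W+1}$ is empty, so it satisfies the hypothesis of Proposition \ref{prop:step} with $p=1$. Applying the proposition for $r=W,\dots,1$ gives $H(\CM_1,\eps)=O(\eps^{-p})$ with $p=2-(W+2)^{-W}$.

Now take $r=0$, and cut an arbitrary segment into shortest pieces with $v_1=\|\Pi\|_\infty<1/2$, followed by a possibly empty remainder in $\CM_1$. Each piece consists of at most two steps and is $3/4$-Lipschitz by Lemma \ref{lem:stable}(a). Hence replacing everything before the last $O(\log(1/\eps))$ pieces by the zero map changes the segment by at most $\eps$. By Eq.\eqref{eq:steps}, the class of all segments has entropy $O(\eps^{-p}\log^3(1/\eps))$.

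A member of $\CN_W$ is one coordinate of a segment, composed with a normalized first layer $X\to Q$. Covering the first layer costs $O(dW\log(d/\eps))$ further bits. Since $p<2-\delta_W$, the theorem follows. \qed

\end{appendices}
\end{document}
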